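# What the Fixed NTK Learns: From Multiple Kernel Learning to Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwaraknath, Ergen and Pilanci showed that the Neural Tangent Kernel (NTK) is a mixture of masking kernels with uniformly distributed gates, and that the convex gated ReLU program "fixes" it by choosing the best gate distribution for the labels. We ask which distribution this is, and show that it is the density of an optimal transport between neurons. On every dataset in general position, the program trains a ReLU network penalized by the earth mover's distance from its negative to its positive neurons. For Gaussian data labeled by any fixed ReLU teacher with nonparallel neurons, we identify the limit of the learned kernel as $n/d\to\infty$. If the teacher's output weights have one sign, the gates concentrate on its hyperplanes. Otherwise they spread along transport routes, which under an angle condition are explicit great-circle arcs between neurons of opposite sign. For every mixed-sign teacher, even one with two neurons, the input gradients are then inconsistent, every optimal interpolant uses $\Omega(n/d)$ masks, and cone decomposition inflates the norm by a factor $\tilde\Omega(n/d)$.

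## 1 Introduction

Kernel limits [2] and convex reformulations [3] describe two-layer networks in different ways. Dwaraknath, Ergen and Pilanci [1] joined them through Multiple Kernel Learning (MKL). Each gate $g$ defines a masking kernel $\mathbb 1\{g^Tx\ge0\}\mathbb 1\{g^Tx'\ge0\}\,x^Tx'$. Averaging uniformly over $g$ gives the NTK, and optimizing the average gives the gated ReLU program of [4].

This characterizes the improved kernel as an optimizer but does not describe it. Suppose that a ReLU teacher generates the labels, as in the statistical model of [1]. **Where do the optimal kernel weights go?** Since the program is a group lasso, one expects them to select the teacher's gates. We show that this happens exactly when the teacher's output weights share a sign. In general, the weights trace the cheapest way to move the negative neurons onto the positive ones.

**Notation and Preliminaries.** Vector norms are Euclidean, $\bar p=p/\|p\|$, and $\bar 0=0$. For $X\in\mathbb R^{n\times d}$, let $D_1,\dots,D_P$ be the distinct masks $\mathrm{diag}(\mathbb 1\{Xg\ge0\})$ with $g\in\mathbb R^d$. As in [1], $g=0$ is allowed and gives the identity. We choose any gate $g_k\in S^{d-1}\cup\{0\}$ for each $D_k$ and study

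$$\min_{w_1,\dots,w_P}\ \frac1n\Big\|\sum_kD_kXw_k-y\Big\|^2+\lambda\sum_k\|w_k\|.\tag{1}$$

By $\lambda=0$ we mean minimizing the penalty subject to interpolation. The optimal MKL weights are $\eta_k\propto\|w_k\|$ [1].

A finite positive measure $\nu$ on $\Omega_d=(S^{d-1}\cup\{0\})\times S^{d-1}$, of mass $|\nu|$, defines

$$V_\nu(x)=\int\mathbb 1\{g^Tx\ge0\}\,w\,d\nu(g,w),\qquad f_\nu(x)=x^TV_\nu(x).$$

It also defines the kernel $G_\nu(x,x')\,x^Tx'$, where $G_\nu(x,x')=\nu\{g^Tx\ge0,\ g^Tx'\ge0\}/|\nu|$. We encode a solution of (1) as $\nu_n=\sum_k\|w_k\|\delta_{(g_k,\bar w_k)}$, whose kernel is the optimal MKL kernel. If $\nu$ has finitely many gates, then $V_\nu=\nabla f_\nu$ almost everywhere (a.e.).

A *teacher* is a nonzero function

$$f^*(x)=\sum_{i\in I}a_i(u_i^Tx)_+-\sum_{j\in J}c_j(v_j^Tx)_+,$$

with finitely many weights $a_i,c_j>0$ and pairwise nonparallel unit vectors $u_i,v_j\in\mathbb R^r$, $r\ge2$.

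**Our Contributions.**

- Section 3 shows that (1) is exactly a transport problem between ReLU neurons (Theorem 3.2).
- Section 4 determines all optimal measures at the population level, for every teacher (Theorem 4.3). Under an angle condition they have a closed form and are generically unique (Theorem 4.4).
- Section 5 proves that the learned measure approaches these optimizers whenever $n/d\to\infty$, with or without noise (Theorem 5.1).
- Theorem 5.2 shows that **the gated program identifies the teacher's hyperplanes if and only if its output weights have one sign**, and quantifies the failure otherwise.

## 2 Convex Programs and Optimal Transport

We first recall the closest results in the two areas.

### 2.1 Gated ReLU Networks and Planted Models

Gated units come from [5]. Mishkin, Sahiner and Pilanci [4] convert a solution of (1) into a ReLU network by *cone decomposition*: they write $w_k=p_k-q_k$ with $p_k,q_k\in\{p:(2D_k-I)Xp\ge0\}$. They show that in the worst case no absolute constant bounds the growth in norm. Kim and Pilanci [6] bound the growth by $O(\sqrt{\log n})$ for sampled masks and Gaussian data with $n/d$ constant.

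The closest work on planted models is by Wang, Hua, Candès and Pilanci [7], who prove exact recovery by passing to the gated program. On Gaussian data they treat a linear model, one ReLU neuron and two normalized neurons. Their general results assume an isometry condition. We are not aware of an earlier description of the solution when recovery fails.

### 2.2 Transport Densities

The *transport density* of a plan records how much path length passes through each region. Bouchitté and Buttazzo [8] showed that an optimally distributed conductor is a transport density. Our results are an analogue in which kernel weights play the role of conductivity. Lemma A.1 is in the spirit of Smirnov's decomposition of flows into curves [9] and uses McShane's extension formula. Because neurons can be rescaled, our transport is unbalanced, as in [10, 11].

For neural networks, Bartolucci et al. [12] propose Kantorovich–Rubinstein norms as regularizers, and Neumayer, Chizat and Unser [13] penalize a quadratic transport distance from initialization. Those works impose a transport penalty. Here we find one already present in (1).

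## 3 Gated ReLU as Transport Between Neurons

For $p,q\in\mathbb R^d$, define the *segment measure*

$$\nu[q,p]=\|p-q\|\int_0^1\delta_{\left(\overline{q+t(p-q)},\ \overline{p-q}\right)}\,dt,\qquad \nu[p,p]=0.$$

Its gates sweep the great-circle arc from $\bar q$ to $\bar p$. A gated unit is a directional derivative of a ReLU unit with respect to its weight vector, which gives the next lemma. Proofs of all statements appear in the supplementary material.

**Lemma 3.1.** *For every $x$, $f_{\nu[q,p]}(x)=(p^Tx)_+-(q^Tx)_+$.*

In [1], a ReLU network with paired neurons is shown to have the same NTK as the gated network. With the right penalty, it also has the same convex program.

**Theorem 3.2.** *Suppose every set of at most $d$ rows of $X$ is linearly independent. Then (1) has the same value and the same optimal predictions on $X$ as*

$$\min_{m,\,w_0,\,p_j,\,q_j}\ \frac1n\Big\|Xw_0+\sum_{j=1}^m\big[(Xp_j)_+-(Xq_j)_+\big]-y\Big\|^2+\lambda\Big(\|w_0\|+\sum_{j=1}^m\|p_j-q_j\|\Big).\tag{2}$$

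*Each solution of (2) gives a solution of (1) in which $\|w_k\|$ is the total length of the segments $[q_j,p_j]$ inside the set of gates with mask $D_k$, plus $\|w_0\|$ if $D_k=I$. Every solution of (1) arises in this way.*

Changing the pairing does not change the network. The penalty on the pairs is therefore the earth mover's distance between $\{q_j\}$ and $\{p_j\}$. **Thus the optimal MKL weights are a transport density.**

**Corollary 3.3.** *Let $X$ be arbitrary. Suppose a ReLU network, with output weights rescaled to $\pm1$, contains $(p^Tx)_+-(q^Tx)_+$. Then (1) can match its predictions with a penalty that is smaller than the sum of its neuron norms by at least $\|p\|+\|q\|-\|p-q\|$.*

For nonzero $p,q$, this saving is positive unless they are antiparallel. Recovery certificates that pass through the gated program therefore cannot cover unnormalized mixed-sign teachers. We next determine what the program finds instead.

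## 4 The Optimal Kernel as a Transport Density

The population version of (1) is

$$\Gamma=\min\{|\nu|:\ \nu\text{ on }\Omega_r,\ f_\nu=f^*\text{ a.e.}\}.$$

Let $\mathcal O$ be its set of minimizers. The constraint is weakly closed, so $\mathcal O$ is nonempty and compact.

A neuron and its negative differ only by a linear function, so a moving neuron may switch between the gates $g$ and $-g$. We need a multiplier $b$ to price the resulting linear term. For $\|b\|\le\frac12$, define the norm

$$N_b(w)=\max_{\|\ell+b\|\le1,\ \|\ell-b\|\le1}\ell^Tw=\min_{w=w_1+w_2}\big(\|w_1\|-b^Tw_1+\|w_2\|+b^Tw_2\big).\tag{3}$$

The equality is the standard formula for the support function of an intersection. The intersection is strictly convex, so the maximizer $\ell$ is unique when $w\ne0$. Put $T_+=\{0\}\cup\bigcup_i\mathbb Ru_i$ and $T_-=\{0\}\cup\bigcup_j\mathbb Rv_j$.

**Definition 4.1.** A *potential* is a vector $b$ with $\|b\|\le\frac12$ together with an even, positively homogeneous function $\psi$ on $T_+\cup T_-$ such that

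$$\psi(p)-\psi(q)\le N_b(p-q)\qquad(p\in T_+,\ q\in T_-).$$

Its *value* is $\sum_ia_i(\psi(u_i)+b^Tu_i)-\sum_jc_j(\psi(v_j)+b^Tv_j)$.

**Definition 4.2.** A *route* of a potential consists of a Lipschitz path $p:[0,1]\to\mathbb R^r$ from $T_-$ to $T_+$ and a measurable $\rho:[0,1]\to[0,1]$ such that:

- $\psi(p(1))-\psi(p(0))=N_b(p(1)-p(0))>0$;
- $\dot p=\rho\,(\ell+b)+(1-\rho)(\ell-b)$ a.e., where $\ell$ is the maximizer in (3) for $p(1)-p(0)$;
- $\rho\equiv0$ if $\|\ell+b\|<1$, and $\rho\equiv1$ if $\|\ell-b\|<1$.

Its measure is $\int_0^1\big[\rho\,\delta_{(\bar p,\,\ell+b)}+(1-\rho)\,\delta_{(-\bar p,\,b-\ell)}\big]dt$.

**Theorem 4.3 (Structure of the optimal kernel).** *For every teacher, $\Gamma$ is the maximum value of a potential. Fix a maximizer $(\psi,b)$. A measure $\nu$ with $f_\nu=f^*$ a.e. lies in $\mathcal O$ if and only if it is a nonnegative mixture of route measures, plus, when $\|b\|=\frac12$, a nonnegative multiple of $\delta_{(0,2b)}$.*

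The main step is to show that every representation of $f^*$ dominates a limit of polygonal transport plans. Otherwise, a separating functional would produce a homogeneous Lipschitz function that contradicts $f_\nu=f^*$.

Uniqueness in (3) forces $\ell\in\mathrm{span}(w,b)$. Each route therefore stays in the span of $b$ and at most two teacher neurons. **Whatever the rank of the teacher, the nonzero optimal gates lie on finitely many spheres of dimension at most two.** For a large class of teachers the routes are straight.

**Theorem 4.4 (Arcs).** *Let $I,J\neq\emptyset$. Suppose a unit vector $h$ and a number $\gamma>0$ satisfy*

$$h^Tu_i\ge\gamma,\qquad h^Tv_j\le-\gamma,\qquad u_i^Tv_j>-\gamma^2/4\qquad\text{for all }i,j.\tag{4}$$

*Then*

$$\Gamma=\min\Big\{\sum_{i,j}\|\alpha_{ij}u_i-\beta_{ij}v_j\|:\ \alpha,\beta\ge0,\ \sum_j\alpha_{ij}=a_i,\ \sum_i\beta_{ij}=c_j\Big\},\tag{5}$$

*and $\mathcal O$ consists exactly of the measures $\sum_{i,j}\nu[\beta_{ij}v_j,\alpha_{ij}u_i]$ with $(\alpha,\beta)$ optimal. Moreover, $\mathcal O$ is a singleton if the angles $\angle(u_i,v_j)$ have nonzero alternating sum around every cycle of the complete bipartite graph on $I$ and $J$.*

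Condition (4) holds on a neighborhood of every teacher with linearly independent neurons and $u_i^Tv_j\ge0$. In particular, it holds with high probability for a fixed number of uniformly random neurons in high dimension.

## 5 Analysis of the Learned Kernel

Fix a teacher and embed $\mathbb R^r$ in $\mathbb R^d$, where $d=d_n$ may grow and $n/d\to\infty$. Let $X$ have independent $\mathcal N(0,I_d)$ rows, and let $y=f^*(X)+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. Put $\delta_n=\sqrt{d\log(en/d)/n}$. Assume either

$$0<\lambda\to0\ \text{ and }\ \sigma\delta_n/\lambda\to0,\qquad\text{or}\qquad\sigma=\lambda=0.$$

The statements below hold uniformly over solutions of (1) and choices of gates. Expectations are over fresh Gaussian inputs. We write $d_{BL}(\nu,\nu')$ for the supremum of $\int F\,d(\nu-\nu')$ over 1-Lipschitz functions with $|F|\le1$.

**Theorem 5.1 (Limit of the fixed NTK).** *In probability, $d_{BL}(\nu_n,\mathcal O)\to0$ and $\frac1n\|f_{\nu_n}(X)-f^*(X)\|^2\to0$. If $\nu$ is a nearest point of $\mathcal O$, then also $\mathbb E(G_{\nu_n}-G_\nu)^2\to0$ and $\mathbb E\|V_{\nu_n}-V_\nu\|^2\to0$.*

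The predictions are thus always consistent. The network that produces them can still be very different from the teacher.

**Theorem 5.2 (Sign dichotomy).** *If $I$ or $J$ is empty, then $\Gamma=\sum a_i+\sum c_j$, every measure in $\mathcal O$ has its gates at the teacher's neurons up to sign, and $\mathbb E\|\nabla f_{\nu_n}-\nabla f^*\|^2\to0$ in probability.*

*Otherwise $\Gamma<\sum a_i+\sum c_j$, and no measure in $\mathcal O$ has finitely many gates. There is then $\kappa>0$, depending only on the teacher, such that with probability tending to one:*

1. *$\mathbb E\|\nabla f_{\nu_n}-\nabla f^*\|^2\ge\kappa$.*
2. *Every cone decomposition of the blocks with $g_k\neq0$ satisfies $\sum_k(\|p_k\|+\|q_k\|)\ge\kappa\, n/(d\log(en/d))$.*
3. *If $\sigma=\lambda=0$, at least $\kappa n/d$ masks have positive weight.*

By Carathéodory's theorem, some solution uses at most $n$ masks. Part 3 therefore has the optimal order in fixed dimension.

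## 6 Examples

**Two neurons.** Let $f^*(x)=(u^Tx)_+-(v^Tx)_+$ with $\theta=\angle(u,v)\le\pi/2$. Then $\mathcal O=\{\nu[v,u]\}$ and $\Gamma=2\sin(\theta/2)$, whereas the teacher's norm is $2$. The MKL weights converge to the density

$$\frac{\sec^2\varphi}{2\tan(\theta/2)},\qquad|\varphi|\le\theta/2,$$

on the arc from $v$ to $u$, with $\varphi$ measured from its midpoint. The limit puts no mass on either teacher gate. With $g_t=(1-t)v+tu$, the limiting kernel is

$$x^Tx'\int_0^1\mathbb 1\{g_t^Tx\ge0\}\,\mathbb 1\{g_t^Tx'\ge0\}\,dt.$$

**Orthonormal teachers.** Put $A=\sum a_i>0$ and $C=\sum c_j>0$. The triangle inequality in (5) gives $\Gamma=\sqrt{A^2+C^2}$, attained at $\alpha_{ij}=a_ic_j/C$ and $\beta_{ij}=a_ic_j/A$. The teacher's norm is $A+C$.

## 7 Discussion and Limitations

Fixing the NTK replaces its uniform gate distribution by a transport density. The learned gates find the teacher's subspace once $n/d$ is large, but for mixed signs they spread between its neurons.

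Our convergence theorem treats a fixed teacher and Gaussian inputs, and it gives no rate. When $\mathcal O$ has several elements, we do not determine which one a finite sample selects. The results concern the full program (1), so they do not cover subsampled masks or early stopping of the reweighting algorithm in [1].

# Supplementary Material

## A Proofs and Theoretical Results

### A.1 Proofs of Lemma 3.1, Theorem 3.2 and Corollary 3.3

The Lipschitz function $t\mapsto((q+t(p-q))^Tx)_+$ has derivative $\mathbb 1\{(q+t(p-q))^Tx\ge0\}(p-q)^Tx$ for a.e. $t$. Integrating proves Lemma 3.1.

For any measure $\nu$, let $w_k$ be the integral of $w$ over the gates with mask $D_k$. Then

$$\sum_kD_kXw_k=f_\nu(X),\qquad\sum_k\|w_k\|\le|\nu|.\tag{6}$$

Represent the chosen pair by $\nu[q,p]$ and every other neuron by an atom. Then (6) proves Corollary 3.3.

Applied to $\|w_0\|\delta_{(0,\bar w_0)}+\sum_j\nu[q_j,p_j]$, (6) maps each point of (2) to a point of (1) with the same predictions and no larger penalty.

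For the converse we use cone decomposition [4]. If $D_k\ne I$, then $g_k\ne0$, so the rows orthogonal to $g_k$ number at most $d-1$ and are independent. A small perturbation of $g_k$ therefore has the same mask and is orthogonal to no row. Let $q_k$ be a large multiple of this perturbation and put $p_k=q_k+w_k$. The whole segment $[q_k,p_k]$ has mask $D_k$, so $(Xp_k)_+-(Xq_k)_+=D_kXw_k$. Take $w_0$ to be the block of the identity mask. This preserves predictions and penalty, so the problems are equivalent.

At an optimum of (2), equality must hold in (6). Hence each $\|w_k\|$ equals the mass of the gates with mask $D_k$, which is the stated length. ∎

### A.2 Proof of Theorem 4.3

A *chain* is a sequence $p_0,\dots,p_L\in\mathbb R^r$ with $p_0\in T_-$ and $p_L\in T_+$, together with signs $s_1,\dots,s_L\in\{\pm1\}$. Its measure is $\mu=\sum_k\nu[s_kp_{k-1},s_kp_k]$, and $|\mu|$ is its length. Lemma 3.1 and $(t)_+=(|t|+t)/2$ give

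$$f_\mu(x)=\tfrac12|p_L^Tx|-\tfrac12|p_0^Tx|+\tfrac12x^T\!\int w\,d\mu,\qquad\int w\,d\mu=\sum_ks_k(p_k-p_{k-1}).\tag{7}$$

A *plan* is a finite sum of chain measures plus a finite positive measure on $\{g=0\}$. Chains can be dilated, so plans form a convex cone. Their functions form the cone $\mathcal C$ of all

$$\tfrac12\sum_i\alpha_i|u_i^Tx|-\tfrac12\sum_j\beta_j|v_j^Tx|+w^Tx,\qquad\alpha,\beta\ge0,\ w\in\mathbb R^r.$$

These coordinates are unique because the neurons are nonparallel. In particular, $f^*$ is interior to $\mathcal C$ within its span.

For continuous $\omega\ge0$ on $\Omega_r$, let $\mathsf C_\omega(f)$ be the infimum of $\int\omega\,d\mu$ over plans with $f_\mu=f$. This function is finite and sublinear on $\mathcal C$. A subgradient at $f^*$ is therefore a linear functional $\Lambda$ with

$$\Lambda\le\mathsf C_\omega\ \text{ on }\mathcal C,\qquad\Lambda(f^*)=\mathsf C_\omega(f^*).\tag{8}$$

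We identify a functional $\Lambda$ with a pair $(\psi,b)$ through $\psi(p)=\Lambda(\frac12|p^Tx|)$ for $p\in T_+\cup T_-$ and $2b^Tw=\Lambda(w^Tx)$.

**Lemma A.1.** *If $f_\nu=f^*$ a.e., then $\mathsf C_\omega(f^*)\le\int\omega\,d\nu$ for every continuous $\omega\ge0$. Moreover, some sequence of plans for $f^*$ converges weakly to a measure $\nu'\le\nu$.*

*Proof.* Take $\Lambda$ as in (8). For $p\in\mathbb R^r$, define

$$\tilde\psi(p)=\inf\Big\{\psi(p_0)+\sum_{k=1}^L\Big(\int\omega\,d\nu[s_kp_{k-1},s_kp_k]-s_kb^T(p_k-p_{k-1})\Big)\Big\},$$

over all $L\ge0$, all signs, and all points with $p_0\in T_-$ and $p_L=p$. Taking $L=0$ gives $\tilde\psi\le\psi$ on $T_-$. Equations (7) and (8) give $\tilde\psi\ge\psi$ on $T_+$. Thus $\tilde\psi(0)=0$. Dilating paths shows that $\tilde\psi$ is positively homogeneous. Negating all points and signs shows that it is even.

Put $\phi(p)=\tilde\psi(p)+b^Tp$. Appending a segment with sign $+1$ gives

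$$\phi(p)\le\phi(q)+\int\omega\,d\nu[q,p],\tag{9}$$

so $\phi$ is finite and Lipschitz. We also have

$$\mathsf C_\omega(f^*)\le\sum_ia_i\phi(u_i)-\sum_jc_j\phi(v_j),\qquad2b^Tw\le\omega(0,w),\tag{10}$$

where the second inequality is (8) for the plan $\delta_{(0,w)}$.

Let $R\in SO(r)$ have a smooth density supported within distance $\varepsilon$ of the identity. Set

$$\phi_\varepsilon(p)=\mathbb E\,\phi(Rp),\qquad\omega_\varepsilon(g,w)=\mathbb E\,\omega(Rg,Rw),\qquad b_\varepsilon=\mathbb E\,R^Tb.$$

Then $\phi_\varepsilon$ is homogeneous, smooth away from zero, and has odd part $b_\varepsilon^Tp$. Average (9) and differentiate along $p=g+tw$, $q=g$. Together with the average of (10), this gives, for unit $g$ and $w$,

$$w^T\nabla\phi_\varepsilon(g)\le\omega_\varepsilon(g,w),\qquad2b_\varepsilon^Tw\le\omega_\varepsilon(0,w).$$

Now let $x$ be uniform on $S^{r-1}$. Every smooth even function on the sphere has the form $p\mapsto\frac12\mathbb E[z_0(x)|p^Tx|]$ with $z_0$ even and continuous [14]. Apply this to the even part of $\phi_\varepsilon$, and put $z(x)=z_0(x)+2r\,b_\varepsilon^Tx$. Then

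$$\phi_\varepsilon(p)=\mathbb E[z(x)(p^Tx)_+],\qquad\nabla\phi_\varepsilon(g)=\mathbb E[z(x)\mathbb 1\{g^Tx\ge0\}x],\qquad\mathbb E[z(x)x]=2b_\varepsilon.$$

By homogeneity, $f_\nu=f^*$ a.e. on the sphere. Hence

$$\sum_ia_i\phi_\varepsilon(u_i)-\sum_jc_j\phi_\varepsilon(v_j)=\mathbb E[zf_\nu]=\int_{g\ne0}w^T\nabla\phi_\varepsilon(g)\,d\nu+\int_{g=0}2b_\varepsilon^Tw\,d\nu\le\int\omega_\varepsilon\,d\nu.$$

Letting $\varepsilon\to0$ and using (10) proves the first claim.

Suppose the second claim fails. Then the compact convex set $\{\nu':0\le\nu'\le\nu\}$ is disjoint from the weak closure of the convex set of plans for $f^*$. Strict separation gives a continuous $F$ with

$$\int F_+\,d\nu=\sup_{0\le\nu'\le\nu}\int F\,d\nu'<\inf_\mu\int F\,d\mu\le\mathsf C_{F_+}(f^*).$$

This contradicts the first claim. ∎

**The value.** Plans are feasible, so Lemma A.1 with $\omega=1$ gives $\Gamma=\mathsf C_1(f^*)$. By (3) and (7), $\Lambda\le\mathsf C_1$ holds exactly when $(\psi,b)$ is a potential, and $\Lambda(f^*)$ is its value. Now (8) proves the first assertion.

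**Necessity.** Fix a maximizing potential and $\nu\in\mathcal O$. Lemma A.1 gives plans $\mu_m\to\nu'\le\nu$. Since $|\mu_m|\ge\Gamma$, we have $\nu'=\nu$. The *excess* $|\mu|-\Lambda(f_\mu)$ is additive and nonnegative on plans, and it tends to zero along $\mu_m$.

The part of $\mu_m$ on the open and closed set $\{g=0\}$ has excess $\int_{g=0}(1-2b^Tw)\,d\mu_m$. Thus $\nu$ can charge this set only at $(0,2b)$, and only if $\|b\|=\frac12$.

Record each chain of unit length as the triple $(p_0,p_L,\mu)$. The endpoints are bounded, since $\|p_L-p_0\|\le1$ and the neurons are nonparallel. The closure $Z$ of these triples is therefore compact. The excess

$$\mathcal E=1-\psi(p_L)+\psi(p_0)-\int b^Tw\,d\mu$$

is continuous and nonnegative on $Z$. After rescaling its chains, the chain part of $\mu_m$ is $\int_Z\mu\,d\pi_m$ for measures $\pi_m$ of bounded mass. A subsequential limit $\pi$ satisfies $\int\mathcal E\,d\pi=0$, and $\int_Z\mu\,d\pi$ is the restriction of $\nu$ to $\{g\ne0\}$. It remains to show that each point of $Z$ with $\mathcal E=0$ comes from a route.

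Take unit chains converging to such a point. Parametrize them by arc length as $p^m(t)$, with signs $s^m(t)$. Let $\ell^m$ be a maximizer in (3) for $w^m=p^m(1)-p^m(0)$. Their excesses equal

$$\big[N_b(w^m)-\psi(p^m(1))+\psi(p^m(0))\big]+\int_0^1\big(1-(\ell^m+s^mb)^T\dot p^m\big)\,dt.$$

The bracket is nonnegative. Since $\|\dot p^m\|=1\ge\|\ell^m+s^mb\|$, the integrand is at least $\frac12\|\dot p^m-\ell^m-s^mb\|^2$. Both terms therefore tend to zero.

Pass to a subsequence along which $p^m\to p$ uniformly, $\ell^m\to\ell$, and $\mathbb 1\{s^m=1\}\to\rho$ weakly in $L^2$. Then $\dot p^m-\ell-s^mb\to0$ in $L^2$. This gives the formula for $\dot p$ and, because $\|\dot p^m\|=1$, the restrictions on $\rho$.

If $\|\ell\pm b\|=1$, then $\ell^T(\ell\pm b)\ge\frac12$. Hence $\ell^T\dot p\ge\frac12$, so $p(1)\ne p(0)$ and $p$ vanishes at most once. By continuity, $\ell$ is the maximizer for $p(1)-p(0)$ and the limiting bracket is zero. Thus $(p,\rho)$ is a route. Finally, $\bar p^m\to\bar p$ a.e., so the chain measures $\int_0^1\delta_{(s^m\bar p^m,\,s^m\dot p^m)}dt$ converge to its measure.

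**Sufficiency.** A route vanishes at most once, since $\ell^T\dot p\ge\frac12$. Integrating $\frac d{dt}|p(t)^Tx|$ then shows that its measure $\mu$ satisfies the first identity in (7) for a.e. $x$, with endpoints $p(0)$ and $p(1)$. Hence

$$\Lambda(f_\mu)=\int_0^1\big[\rho\|\ell+b\|^2+(1-\rho)\|\ell-b\|^2\big]dt=1=|\mu|.$$

Likewise $\Lambda(f_\mu)=1$ for $\mu=\delta_{(0,2b)}$ when $\|b\|=\frac12$. Any mixture representing $f^*$ therefore has mass $\Lambda(f^*)=\Gamma$. ∎

### A.3 Proof of Theorem 4.4

Put $b=\gamma h/2$ and $t=\|b\|$. The neurons are nonparallel, so $\gamma<1$ and $t<\frac12$. By (4),

$$b^Tu_i\ge2t^2,\qquad-b^Tv_j\ge2t^2,\qquad u_i^Tv_j>-t^2.$$

If $b^T\bar w\ge t^2$, then $\|\bar w-2b\|\le1$. In that case the maximizer in (3) is $\ell=\bar w-b$, and $N_b(w)=\|w\|-b^Tw$.

For $\alpha,\beta\ge0$, not both zero, let $w_\pm=\alpha u_i\pm\beta v_j$. Since $b^Tw_-\ge2t^2(\alpha+\beta)>t^2\|w_-\|$, the preceding formula applies to $w_-$, and $\|\ell-b\|<1$. We claim that

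$$N_b(w_+)>N_b(w_-)\qquad\text{when }\alpha,\beta>0.\tag{11}$$

We have $\|w_-\|^2-\|w_+\|^2<4\alpha\beta t^2$ and $\|w_-\|+\|w_+\|\ge2\max(\alpha,\beta)$, so

$$\|w_-\|<\|w_+\|+2t^2\min(\alpha,\beta).$$

If $|b^T\bar w_+|\ge t^2$, then $N_b(w_+)=\|w_+\|-|b^Tw_+|$, and (11) follows from $b^Tw_--|b^Tw_+|\ge4t^2\min(\alpha,\beta)$. Otherwise, take $\ell$ of length $\sqrt{1-t^2}$ along the component of $w_+$ orthogonal to $b$. This $\ell$ is feasible in (3) and gives

$$N_b(w_+)\ge(1-t^2)\|w_+\|>\|w_-\|-2t^2(\alpha+\beta)\ge N_b(w_-).$$

Let $W$ be the minimum in (5). Lemma 3.1 gives $\Gamma\le W$. Since $W$ is sublinear in $(a,c)$, a subgradient provides numbers $\xi_i,\zeta_j$ with

$$\alpha\xi_i-\beta\zeta_j\le\|\alpha u_i-\beta v_j\|\quad(\alpha,\beta\ge0),\qquad\sum a_i\xi_i-\sum c_j\zeta_j=W.\tag{12}$$

Set $\psi(u_i)=\xi_i-b^Tu_i$ and $\psi(v_j)=\zeta_j-b^Tv_j$. By (11) and (12), this defines a potential of value $W$. Hence $\Gamma=W$.

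By (11), every route has endpoints $\pm(\beta v_j,\alpha u_i)$. For the plus sign, $\|\ell-b\|<1$ forces $\rho\equiv1$, so the route measure is the unit segment measure $\nu[\beta v_j,\alpha u_i]$. The minus sign forces $\rho\equiv0$ and gives the same measure. Since $\|b\|<\frac12$, Theorem 4.3 shows that each $\nu\in\mathcal O$ is a mixture of these segments.

Group the segments by $(i,j)$, choosing an arbitrary index for a zero endpoint. Integrate $(\alpha,\beta)$ within each group to obtain $(\alpha_{ij},\beta_{ij})$. These are feasible in (5) because $f_\nu=f^*$. The triangle inequality gives

$$W\le\sum_{i,j}\|\alpha_{ij}u_i-\beta_{ij}v_j\|\le|\nu|=W.$$

Equality forces almost all segments in a group to have the same direction, and hence to coincide. Thus $\nu$ has the stated form. Conversely, every measure of that form is feasible and has mass $W$.

For uniqueness, note that every optimal pair $(\alpha_{ij},\beta_{ij})$ attains equality in (12). Call the pair *proper* if both entries are positive. For a proper pair, differentiating (12) gives

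$$\xi_i=e^Tu_i<1,\qquad\zeta_j=e^Tv_j>-1,\qquad e=\overline{\alpha_{ij}u_i-\beta_{ij}v_j}.$$

The multipliers therefore determine $e$ and the ratio $\alpha_{ij}:\beta_{ij}$. Also $u_i$ is a positive combination of $e$ and $v_j$, so $\angle(u_i,v_j)=\arccos\zeta_j-\arccos\xi_i$. By the cycle hypothesis, the pairs that are proper in some optimum form a forest.

If $\alpha_{ij}>0=\beta_{ij}$, then $\xi_i=1$. If $\beta_{ij}>0=\alpha_{ij}$, then $\zeta_j=-1$. Neurons with these multipliers belong to no proper pair and contribute fixed atoms. All other neurons use only proper pairs. Their ratios are fixed, so the constraints in (5) determine their values by successively removing leaves. ∎

### A.4 Proof of Theorem 5.1

Write $\mathbb E_n$ for the sample average. For fixed bounded $z$ depending on the first $r$ coordinates, we use three estimates:

$$\chi_n:=\tfrac1n\max_k\|X^TD_k\epsilon\|=O_P(\sigma\delta_n),\tag{13}$$

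$$\sup_g\big\|(\mathbb E_n-\mathbb E)\big[z(x)\mathbb 1\{g^Tx\ge0\}x\big]\big\|=O_P(\delta_n),\tag{14}$$

$$\sup_{g,g'}\big|(\mathbb E_n-\mathbb E)\,\mathbb 1\{g^Tx\ge0,\ g'^Tx\ge0\}\big|=O_P(\delta_n).\tag{15}$$

Sauer's lemma gives $P\le(en/d)^d$, and the VC inequality gives (15). Condition on $X$, and let $\xi$ have independent centered 1-sub-Gaussian entries. A $\frac12$-net of the sphere with at most $5^d$ points gives

$$\mathbb E_\xi\max_k\|X^TD_k\xi\|\le2\|X\|_{\rm op}\sqrt{2\log(5^dP)}.$$

Since $\mathbb E\|X\|_{\rm op}\le\sqrt n+\sqrt d$, this proves (13), and proves (14) after symmetrization.

Let $z$ range over indicators of rational boxes in $\mathbb R^r$. Every subsequence has a further subsequence along which, almost surely, the left side of (14) and $(\mathbb E_n-\mathbb E)[zf^*]$ tend to zero for all these $z$, and $\chi_n/\lambda\to0$ if $\lambda>0$. Fix such an outcome and any solutions and gates. It suffices to find a further subsequence of $\nu_n$ converging to an element of $\mathcal O$.

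**Mass and fit.** Plans for $f^*$ represent it at every point. By (6) and $\Gamma=\mathsf C_1(f^*)$, the vector $f^*(X)$ is representable in (1) with penalty at most $\Gamma$. For $\lambda>0$, optimality gives

$$\mathbb E_n(f_{\nu_n}-f^*)^2+\lambda|\nu_n|\le\lambda\Gamma+2\chi_n(|\nu_n|+\Gamma).$$

Hence $\limsup|\nu_n|\le\Gamma$ and $\mathbb E_n(f_{\nu_n}-f^*)^2\to0$. Both statements are immediate if $\sigma=\lambda=0$. By (14), $\mathbb E[z(f_{\nu_n}-f^*)]\to0$ for each $z$.

**Removing the ambient dimension.** Split $g=(g_1,g_2)$ and $w=(w_1,w_2)$ along $\mathbb R^r\times\mathbb R^{d-r}$. Put $s=\|g_2\|$ and $\tau=\bar g_2^Tw_2$. Push $\nu_n$ forward to the variables $(g_1,s,w_1,\tau)$. They lie in the fixed compact set

$$s\ge0,\qquad\|g_1\|^2+s^2\in\{0,1\},\qquad\|w_1\|^2+\tau^2\le1.$$

Extract a weak limit $\mu$, so that $|\mu|\le\Gamma$. Given the first $r$ input coordinates $x$, a gated unit has conditional mean

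$$F(x)=\mathbb E_{t\sim\mathcal N(0,1)}\big[\mathbb 1\{g_1^Tx+st\ge0\}(w_1^Tx+\tau t)\big].$$

By dominated convergence, $\mathbb E[zF]$ is continuous on the compact parameter set. Therefore $\int F(x)\,d\mu=f^*(x)$ for a.e. $x\in\mathbb R^r$. For a.e. $x$, this identity holds at $mx$ and $x/m$ for all positive integers $m$, and $\mu\{g_1\ne0,\ g_1^Tx=0\}=0$.

First evaluate at $mx$, divide by $m$, and let $m\to\infty$. The integrand tends to $\mathbb 1\{g_1^Tx\ge0\}w_1^Tx$, except on $\{g_1=0,\ s=1\}$, where it tends to $\frac12w_1^Tx$. This represents $f^*$ by a measure on $\Omega_r$ of mass at most $\int\|w_1\|\,d\mu$. The definition of $\Gamma$ forces $|\mu|=\Gamma$, and also $\|w_1\|=1$ and $\tau=0$ $\mu$-a.e.

Next evaluate at $x/m$, multiply by $m$, and let $m\to\infty$. Since $\tau=0$, dominated convergence gives

$$f^*(x)=\int_{s=0}\mathbb 1\{g_1^Tx\ge0\}\,w_1^Tx\,d\mu+\frac12\int_{s>0}w_1^Tx\,d\mu.$$

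Using the zero gate for the last term, we obtain a representation of mass $\Gamma-\frac12\mu\{s>0\}$. Hence $s=0$ $\mu$-a.e., and the $(g_1,w_1)$ marginal of $\mu$ is some $\nu\in\mathcal O$.

Since $\|w_2\|^2=1-\|w_1\|^2$, we get $\int(\|g_2\|+\|w_2\|)\,d\nu_n\to0$. Together with weak convergence of the marginals on a fixed compact set, this gives $d_{BL}(\nu_n,\nu)\to0$.

**Kernels and vector fields.** Let $A(g,g')=\mathbb P(g^Tx\ge0,\ g'^Tx\ge0)$. For unit gates it equals $(\pi-\angle(g,g'))/(2\pi)$, so it is Lipschitz on $(S^{d-1}\cup\{0\})^2$ uniformly in $d$. Thus, for an absolute constant $C$,

$$\mathbb E\|V_\nu-V_{\nu'}\|^2=\iint A(g,g')\,w^Tw'\,d(\nu-\nu')\,d(\nu-\nu')\le C(|\nu|+|\nu'|)\,d_{BL}(\nu,\nu').\tag{16}$$

The same argument with integrand $A^2$ and normalized measures bounds $\mathbb E(G_\nu-G_{\nu'})^2$. Normalization is harmless because $|\nu_n|\to\Gamma>0$. ∎

### A.5 Proof of Theorem 5.2

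**One sign.** By symmetry, suppose $J=\emptyset$. The potential $b=0$, $\psi=\|\cdot\|$ has value $\sum a_i$, and the teacher's own representation has that mass. The route measures are supported on the points $\pm(u_i,u_i)$. Every $\nu\in\mathcal O$ therefore has the stated gates and satisfies $V_\nu=\nabla f^*$ a.e. Theorem 5.1 completes this case.

**Mixed signs.** Pairing two neurons by Lemma 3.1 gives $\Gamma<\sum a_i+\sum c_j$. The other claims rest on the following lemma, which in particular excludes finitely many gates.

**Lemma A.2.** *If $I,J\ne\emptyset$, no $\nu\in\mathcal O$ satisfies $V_\nu=\nabla f^*$ a.e.*

*Proof.* Suppose that $\nu$ does. By Fubini's theorem, almost every $x\in u_i^\perp$ satisfies $\nu\{g\notin\{0,\pm u_i\}:g^Tx=0\}=0$ and lies on no other teacher hyperplane. At such a point, $V_\nu$ has limits from both sides of $u_i^\perp$. Comparing its jump with that of $\nabla f^*$ gives

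$$\int_{g=u_i}w\,d\nu-\int_{g=-u_i}w\,d\nu=a_iu_i.$$

The corresponding difference for $v_j$ is $-c_jv_j$. Comparing the odd parts of $f_\nu$ and $f^*$ gives

$$\int_{g\ne0}w\,d\nu+2\int_{g=0}w\,d\nu=\sum a_iu_i-\sum c_jv_j.$$

Let $(\psi,b)$ be a maximizing potential, so that its value is $|\nu|$. For unit $w$, we have $1-b^Tw\ge N_b(w)$ and $1-2b^Tw\ge0$. Therefore

$$\sum a_i\psi(u_i)-\sum c_j\psi(v_j)=\int_{g\ne0}(1-b^Tw)\,d\nu+\int_{g=0}(1-2b^Tw)\,d\nu\ge\sum a_iN_b(u_i)+\sum c_jN_b(v_j).$$

A potential satisfies $\psi(u_i)\le N_b(u_i)$ and $-\psi(v_j)\le N_b(v_j)$, so these are all equalities. Fix one pair $u=u_i$, $v=v_j$. For both signs,

$$N_b(u)+N_b(v)=\psi(u)-\psi(v)\le N_b(u\pm v).$$

The maximizers $\ell_\pm$ in (3) for $u\pm v$ must then satisfy $\ell_\pm^Tu=N_b(u)$ and $\pm\ell_\pm^Tv=N_b(v)$. Uniqueness of the maximizer for $u$ gives $\ell_+=\ell_-$. Hence $N_b(v)=0$, a contradiction. ∎

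**Part 1.** By (16), Lemma A.2 and compactness, $\mathbb E\|V_\nu-\nabla f^*\|^2$ has a positive minimum on $\mathcal O$. Apply Theorem 5.1.

**Part 2.** Put $Q(\nu)=\int_{g\ne0}\|w-(g^Tw)g\|\,d\nu$. If $Q(\nu)=0$, then $w=\pm g$ a.e. on $\{g\ne0\}$. In that case $f_\nu$ is an integral of signed ReLU units plus a linear term, and its weak gradient is $V_\nu$. Lemma A.2 excludes this on $\mathcal O$. The integrand of $Q$ is Lipschitz uniformly in $d$, so compactness and Theorem 5.1 give $Q(\nu_n)\ge\kappa'>0$ with probability tending to one.

We use the $\varepsilon$-net bound of [15]: for a class with growth function $\Pi$ and $n\ge8/\varepsilon$, the probability that some member of measure greater than $\varepsilon$ contains no sample is at most $2\Pi(2n)2^{-\varepsilon n/2}$. The wedges $\{x:p^Tx>0>g^Tx\}$ have measure $\angle(p,g)/(2\pi)$ and satisfy $\Pi(2n)\le(2en/d)^{2d}$. For an absolute constant $C$, with probability tending to one, every wedge of angle greater than $C\delta_n^2$ therefore contains a sample.

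If $(2D_k-I)Xp\ge0$, then the wedge of $(p,g_k)$ contains no sample. Thus the component of $p$ orthogonal to $g_k\ne0$ has norm at most $C\delta_n^2\|p\|$. Applying this to $w_k=p_k-q_k$ yields

$$\kappa'\le Q(\nu_n)\le C\delta_n^2\sum_k(\|p_k\|+\|q_k\|).$$

**Part 3.** Let $\nu^*=\sum a_i\delta_{(u_i,u_i)}+\sum c_j\delta_{(v_j,-v_j)}$, so that $f_{\nu^*}=f^*$ and $V_{\nu^*}=\nabla f^*$ a.e. Expand the square as in (16). By (15) and Part 1, $\mathbb E_n\|V_{\nu_n}-V_{\nu^*}\|^2$ is bounded below by a positive constant with probability tending to one. Each term is at most $(|\nu_n|+|\nu^*|)^2$. After decreasing $\kappa$, the set

$$S=\{m\in[n]:V_{\nu_n}(x_m)\ne V_{\nu^*}(x_m)\}$$

therefore has at least $\kappa n$ elements.

Suppose that $K$ masks are active, and collect their blocks in $\mathbf w\in\mathbb R^{Kd}$. Then $V_{\nu_n}(x_m)-V_{\nu^*}(x_m)=e_m(\mathbf w)$ for affine maps $e_m$. These maps are determined by the active masks and the teacher's activation patterns, so there are finitely many possibilities. Interpolation means that $x_m^Te_m(\mathbf w)=0$.

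Fix $K$, one possible family of maps, and an index set $S$ with $|S|>Kd$. The set

$$\{(\mathbf w,(x_m)_{m\in S}):\ e_m(\mathbf w)\ne0,\ x_m^Te_m(\mathbf w)=0\ \text{ for all }m\in S\}$$

is empty or a smooth manifold of dimension $Kd+|S|(d-1)<|S|d$. Its projection onto $(x_m)_{m\in S}$ has Lebesgue measure zero. Taking the finite union over all choices shows that, almost surely, every interpolant has $|S|\le Kd$. Hence $K\ge\kappa n/d$. ∎
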